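\documentclass[conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\s}{\bar s}
\newcommand{\m}{\bar m}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\T}{\mathcal T}
\renewcommand{\paragraph}[1]{\par\smallskip\noindent\textbf{#1.}\hspace{1ex}}

\title{Ordering the functions of a service chain:\\ a fourth-root law for the end-to-end delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A virtual network service passes requests through a chain of $n$ functions, each running on a whole number of machines. To follow the load, machines are switched on and off, and requests have to wait. We ask how slowly the delay can grow with $n$ if the functions may be chained in any order. We use the fluid model of Millnert, Eker and Bini, with constant input rate $r$ and machine speeds at most $\s$, and allow each function $f$ machine starts per time unit. In units of $\s/(rf)$, and with no idle capacity, the worst-case delay is $\Theta(n)$ if the order is imposed. With a free order it is $\Theta(\sqrt n)$ if each function switches one machine, and $\Theta(n^{1/4})$ if it may switch several. If each function may waste $\eps$ machines on average, with $\eps$ below an absolute constant, the last bound becomes $\Theta(\min\{n^{1/4},\eps^{-1/3}\})$. The upper bounds hold for every $r$, and the orders are found by sorting. The lower bounds hold for periodic and aperiodic schedules alike, once $r/\s$ exceeds a constant multiple of $n$.
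\end{abstract}

\section{Introduction}

When network functions run in a data center, their capacity is bought one virtual machine at a time. The traffic seldom fills a whole number of machines. A function must therefore either pay for unused capacity or alternate between too few and too many machines. Alternating creates a queue, and in a chain of functions all the queues count against one end-to-end (E2E) deadline.

Millnert, Eker and Bini~\cite{MEB} modelled this trade-off for a constant input. In their scheme each function switches one additional machine periodically. With a common period $T$ they obtain the E2E delay $T\sum_i\delta_i$, where $\delta_i$ depends on the speeds of the $i$-th function \emph{and of its predecessor}. The order of the chain is given in their work. Their formula, however, shows that it matters, even though no function alters the traffic volume or the work of another. We investigate what can be gained by choosing it: \emph{for a given switching budget, how much delay must a chain of $n$ functions have in its best order?}

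The contributions of this paper are
\begin{itemize}
\item a proof that, in an imposed order and with little idle capacity, no schedule improves on linear growth in the worst case,
\item an order and a switching scheme with delay growing as $n^{1/4}$, whereas one additional machine per function cannot do better than $\sqrt n$ in the worst case without idle capacity,
\item a matching lower bound over all orders and schedules, at input rates at least proportional to $n$, which also gives the dependence on the number of switched machines and on a small amount of idle capacity.
\end{itemize}

\subsection*{Related works}

The closest work is~\cite{MEB}, continued by its authors in~\cite{MEB2,MEB3}. We take from it the model and the way two on/off cycles are aligned. Lemma~\ref{lem:V} is a closed form of that alignment. Mehraghdam et al.~\cite{MKK} study chains in which some functions may be permuted. In their setting the order matters because functions split the flow or change its rate. Neither effect is present here.

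The best order of queues in series is a classical subject. The order is irrelevant for constant~\cite{Fri} and for exponential~\cite{Web} service times. Other distributions were treated by Tembe and Wolff~\cite{TW} and Whitt~\cite{Whi}. In network calculus, too, the service curve of a tandem does not depend on the order~\cite{LBT}. These works take the servers as given, while we design their on/off patterns together with the order. Stages with setup costs and finite rates also appear in lot sizing. Atkins et al.~\cite{AQS} obtain near-optimal policies for a fixed network with one production rate per stage and monotone rates along every path.

Our $\sqrt n$ upper bound applies Few's strip method~\cite{Few} for short paths through points in a square. The lower bound uses a first-moment count of short paths, a standard device for random point sets. We know of no earlier sublinear bound on the delay of these chains, nor of a lower bound over all their schedules.

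\section{Problem formulation}

\subsection{Service model}

Requests arrive as a fluid at constant rate $r$. They visit functions $F_1,\dots,F_n$, which we always number in the order of the chain. A machine of $F_i$ has speed $\s_i\le\s$, and $\m_i=\lfloor r/\s_i\rfloor$.

A \emph{schedule} specifies, for $t\ge0$, the number $m_i(t)$ of machines that are on and the cumulative service $S_i(t)$. The count $m_i$ is a nonnegative integer and has finitely many jumps on bounded intervals. The service is absolutely continuous, with $S_i(0)=0$ and
\[
0\le \dot S_i\le m_i\s_i,\qquad rt=S_0(t)\ge S_1(t)\ge\dots\ge S_n(t).
\]
The queue of $F_i$ is $q_i=S_{i-1}-S_i$. The largest total backlog and the largest E2E delay are
\[
B=\sup_t\,\bigl(rt-S_n(t)\bigr),\qquad \hat D=B/r .
\]
Serving as fast as the given $m_i$ permit can only increase each $S_i$. Our delay bounds therefore also hold for work-conserving functions.

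A schedule has \emph{swing} $K\in\{1,2,\dots,\infty\}$ if
\[
\m_i+1-K\le m_i(t)\le \m_i+K\qquad\text{for all } i,t.
\]
The designs of~\cite{MEB} have swing $1$. Swing $\infty$ is no restriction.

\subsection{Cost model}

The \emph{start rate} $f_i$ is the upper limit, as $t\to\infty$, of the number of machines that $F_i$ starts in $[0,t]$, divided by $t$. Its \emph{waste} is
\[
w_i=\limsup_{t\to\infty}\frac1t\int_0^t m_i(\tau)\,d\tau-\frac r{\s_i},
\]
which is nonnegative when $B<\infty$. A machine costs $\jmath_i$ per time unit, and each start is billed for $\Delta_i$ further time units. The computing cost of $F_i$ is thus
\begin{equation}\label{eq:cost}
J_i=\jmath_i\,(r/\s_i+w_i+\Delta_if_i).
\end{equation}
This is the cost used in~\cite{MEB} whenever the averages converge. If a pause is shorter than $\Delta_i$, the machine can be left on, which only lowers the cost.

\subsection{Problem definition}

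We look for the smallest delay that can be guaranteed for all speeds, given a budget $f$ for starts and $\eps$ for waste. Put
\[
\Phi=\min\Bigl\{n^{1/4}+\frac{\sqrt n}{K},\ \ \eps^{-1/3}+\frac1{\eps K^2}\Bigr\},
\]
where the second entry is omitted if $\eps=0$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute, and $\eps_0=10^{-8}$.

\begin{theorem}\label{thm}
Let $n\ge1$, $K\in\{1,2,\dots,\infty\}$, $f>0$ and $0\le\eps\le1$.

(a) For every $r$ and any $n$ speeds not exceeding $\s$, there are an order and a schedule of swing $K$ with $f_i\le f$ and $w_i\le\eps$ for all $i$, and with
\[
\hat D\le C\,\frac{\s}{rf}\,\Phi .
\]

(b) If $\eps\le\eps_0$ and $r\ge Cn\s$, there are $n$ speeds in $[\s/2,\s]$ such that, in every order, every schedule of swing $K$ with $\sum_if_i\le nf$ and $\sum_iw_i\le n\eps$ has
\[
\hat D\ge c\,\frac{\s}{rf}\,\Phi .
\]

(c) If the order is imposed along with the speeds, (a) and (b) hold with $n$ in place of $\Phi$.
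\end{theorem}

Table~\ref{tab} lists the extreme cases. Larger swings are of no help in an imposed order. In a free order and without waste, they help until $K$ reaches about $n^{1/4}$.

\begin{table}[tb]
\centering
\begin{tabular}{c|cc}
\hline\hline
 & imposed order & free order\\
\hline
$K=1$ & $n$ & $\min\{n^{1/2},\eps^{-1}\}$\\
$K=\infty$ & $n$ & $\min\{n^{1/4},\eps^{-1/3}\}$\\
\hline\hline
\end{tabular}
\caption{Worst-case delay up to constant factors, in units of $\s/(rf)$, for $\eps\le\eps_0$ and $r\ge Cn\s$.}
\label{tab}
\end{table}

Sections~\ref{sec:scheme} and~\ref{sec:design} prove the upper bounds, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:cost} returns to costs and buffers.

\section{Machine switching scheme}\label{sec:scheme}

A \emph{profile} of $F_i$ is a continuous, periodic, piecewise linear function $X$ on $\mathbb R$, together with a periodic machine count $m$ such that $0\le r+\dot X\le m\s_i$. It describes the service relative to the input. We say that $(\theta,\eta)$ is a \emph{step} from $X$ to $X'$, with \emph{price} $\eta$, if
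\[
X'(t-\theta)-\eta\le X(t)\qquad\text{for all }t.
\]
Steps compose by addition. With $\|\cdot\|$ the supremum norm, $(0,\|X-X'\|)$ is always a step.

\begin{lemma}\label{lem:stack}
Let $X_i$ be a profile of $F_i$, let $X_0=X_{n+1}=0$, and let $(\theta_i,\eta_i)$ be a step from $X_{i-1}$ to $X_i$. There is a schedule with the start rates, waste and swing of the profiles, and with $B\le\sum_{i=1}^{n+1}\eta_i$. Its queues satisfy
\begin{equation}\label{eq:queue}
q_i\le\|X_i-X_{i-1}\|+\|\dot X_i\|\,|\theta_i|+|\eta_i|.
\end{equation}
\end{lemma}

\begin{proof}
Put $Y_i(t)=X_i(t-\sum_{j\le i}\theta_j)-\sum_{j\le i}\eta_j$. Then
\[
0=Y_0\ge Y_1\ge\dots\ge Y_{n+1}=-\textstyle\sum_j\eta_j .
\]
Take $S_i(t)=\max\{0,rt+Y_i(t)\}$ and shift the machine counts accordingly. This is a schedule, and $q_i\le Y_{i-1}-Y_i$ gives both bounds.
\end{proof}

Two normalizations simplify the proof of Theorem~\ref{thm}(a). First, replacing $X(t)$ by $\kappa X(t/\kappa)$ multiplies prices by $\kappa$ and divides start rates by $\kappa$, while waste and swing are unchanged. Second, we may treat separately the groups of functions with speeds in $(2^{-j-1}\s,2^{-j}\s]$, and concatenate them through the zero profile. Their prices add up to a geometric series. Hence it suffices to reach a total price $O(\Phi)$ with $f_i=O(1)$ and \emph{all speeds in $[1,2]$}.

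The basic profile has period $T$ and is given, for $a,b\ge0$, by
\[
V_{a,b}(t)=\max\{-at,\,-b(T-t)\},\qquad 0\le t\le T .
\]
It has rate $r-a$ in a \emph{slow phase}, which ends at time $v(a,b)=Tb/(a+b)$, and rate $r+b$ in a \emph{fast phase}. Its depth is $TH(a,b)$, where $H(a,b)=ab/(a+b)$. For $a=b=0$ we set $v=T$ and $H=0$.

\begin{lemma}\label{lem:V}
Let $a''=\min\{a,a'\}$ and $b''=\min\{b,b'\}$. There is a step from $V_{a,b}$ to $V_{a',b'}$ with $\theta=v(a,b)-v(a'',b'')$ and
\begin{align*}
\eta&=T\bigl(H(a,b)-H(a'',b'')\bigr)\\
&\le T\bigl(|a-a'|+\min\{1,(a/b'')^2\}\,|b-b'|\bigr),
\end{align*}
where the minimum is $1$ if $b''=0$.
\end{lemma}

\begin{proof}
Seen from its lowest point, $V_{a,b}$ is the function $\min\{bt,a(T-t)\}$, which is nondecreasing in $a$ and $b$. Aligning the lowest points therefore gives the stated step from $V_{a,b}$ to $V_{a'',b''}$. Since $V_{a',b'}\le V_{a'',b''}$, it is also a step to $V_{a',b'}$. Finally, $\partial_aH\le1$ and $\partial_bH=a^2/(a+b)^2$.
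\end{proof}

With one additional machine, $F_i$ has the profile $V_{a_i,b_i}$, where
\[
a_i=r-\m_i\s_i,\qquad b_i=(\m_i+1)\s_i-r .
\]
For arbitrary speeds and $T=1/f$, each step costs at most $\s/f$. This proves the upper bound in Theorem~\ref{thm}(c).

Now let the speeds lie in $[1,2]$, take $T=1$ and an integer $G\ge1$, and sort the functions lexicographically by $(\lfloor Ga_i\rfloor,b_i)$. There are $O(G)$ values of the first key. Along the chain, $b_i$ thus has total variation $O(G)$, and $a_i$ has total variation $O(1+n/G)$. The choice $G=\lceil\sqrt n\,\rceil$ gives total price $O(\sqrt n)$ without waste.

Alternatively, first round each slow rate $r-a_i$ down to a multiple of $1/G$, which wastes at most $1/G$ machines. The first key now determines $a_i$, so that $a_i$ has total variation $O(1)$. The choice $G=\lceil1/\eps\rceil$ gives total price $O(1/\eps)$. This proves Theorem~\ref{thm}(a) for $K\le2$.

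\paragraph{Example}
Let $r=17$. The speeds $6$ and $8$ give $(a,b)=(5,1)$ and $(1,7)$. The total price is $T(\frac56+\frac78-\frac12)$, so $\hat D\le0.0711\,T$, in agreement with the example in~\cite{MEB}. Now add a function of speed $10$. The order $6,8,10$ has total price $2.56\,T$, and the order $6,10,8$ has $2.23\,T$.

\section{Design of the order and of the bursts}\label{sec:design}

By Lemma~\ref{lem:V}, a mismatch between two fast rates is cheap when the fast phase is short. We therefore serve the backlog in a burst of about $k$ machines, once every $k$ time units. This alone is not enough, since the longer period makes a mismatch between slow rates $k$ times more expensive. We let functions with similar rates follow a common profile, and correct their small differences by brief pulses of one machine.

\subsection{Profiles and order}

Fix integers $k,G\ge1$ and put
\[
T=k,\qquad \alpha=\frac1{kG},\qquad\beta=\frac1G .
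\]
Function $F_i$ uses $\m_i$ machines in the slow phase and $\lceil(r+k)/\s_i\rceil$ in the fast phase. Call the resulting rates $r-a_i$ and $r+b_i$. In the \emph{exact} variant these are the full capacities. In the \emph{rounded} variant we round $r-a_i$ down to a multiple of $1/(Gk^2)$, and $b_i$ down to a multiple of $1/(Gk)$. In both variants,
\[
0\le a_i<3,\qquad k\le b_i<k+2 .
\]

The \emph{cell} of $F_i$ is the pair
\[
(a_i^\circ,b_i^\circ)=\bigl(\alpha\lfloor a_i/\alpha\rfloor,\ \beta\lceil b_i/\beta\rceil\bigr).
\]
There are at most $9/(\alpha\beta)$ cells. The phases of $F_i$ are those of its \emph{carrier} $V_i=V_{a_i^\circ,b_i^\circ}$, whose fast phase lasts at most $3$ time units.

The chain is sorted lexicographically by
\begin{equation}\label{eq:order}
(a_i^\circ,\ b_i^\circ,\ a_i,\ b_i,\ -\s_i).
\end{equation}
Functions that agree in the first three keys form a \emph{row}, and those that agree in the first four form a \emph{class}. Let $N_1$ and $N_2$ be the numbers of rows and of classes. Number the classes $\nu=0,1,\dots$ along the chain.

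Divide each phase into $k$ equal \emph{slots}. A slow slot has length at most $1$, and a fast slot at most $3/k$. In each slot $F_i$ runs slower than its carrier, by an amount $x$, and makes up for this with one pulse of a further machine. The pulse takes the fraction $x/\s_i$ of the slot and begins at the fraction $u$, where
\[
\begin{array}{lll}
\text{slow slots:}& x=a_i-a_i^\circ<\alpha,& u=(\nu\bmod kG)\,\alpha,\\
\text{fast slots:}& x=b_i^\circ-b_i<\beta,& u=(\nu\bmod G)\,\beta .
\end{array}
\]
Thus consecutive classes pulse one after the other, until the offset $u$ \emph{wraps} back to $0$. At the fraction $\tau$ of a slot of length $\ell$, the resulting profile is
\begin{equation}\label{eq:pulse}
\begin{aligned}
X_i&=V_i+\ell\,\pi(\tau),\\
\pi(\tau)&=\min\{x,\ \s_i(\tau-u)_+\}-x\tau .
\end{aligned}
\end{equation}
Here $\pi(0)=\pi(1)=0$ and $|\pi|\le x$, so $\|X_i-V_i\|\le3\alpha$. The slope of $X_i$ lies in $[-3,k+4]$, and it is at least $k$ in the fast phase.

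The burst adds at most $k+1$ machines. Hence the swing is $k+2$, there are at most $3k+1$ starts per period, and $f_i\le4$. Lemma~\ref{lem:price} below shows that the total price is
\begin{equation}\label{eq:total}
O\Bigl(k+G+\frac{N_1}{Gk^2}+\frac{N_2}{G^2k^2}\Bigr).
\end{equation}

\subsection{Choice of the parameters}

We deduce Theorem~\ref{thm}(a) for $K\ge3$ from~\eqref{eq:total}.

The exact variant has no waste, and $N_1,N_2\le n$. With $G=\lceil\sqrt n/k\rceil$ the price is $O(k+\sqrt n/k)$. Taking $k=\min\{K-2,\lceil n^{1/4}\rceil\}$ gives the first entry of $\Phi$.

In the rounded variant the fast phase takes at most a fraction $3/k$ of the time. The waste is therefore at most
\[
\frac1{Gk^2}+\frac3k\cdot\frac1{Gk}=\frac4{Gk^2}.
\]
There are at most $3Gk^2$ values of $a_i$, $3G$ values of $b_i^\circ$, and $2Gk$ values of $b_i$. Hence $N_1\le9G^2k^2$ and $N_2\le6G^2k^3$, and the price is $O(k+G)$ for every $n$. Taking $k=\min\{K-2,\lceil\eps^{-1/3}\rceil\}$ and $G=\lceil4/(\eps k^2)\rceil$ gives the second entry of $\Phi$.

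\paragraph{Example}
Let $n=k^4$ and $G=k$, in the exact variant. The cells measure $k^{-2}$ by $k^{-1}$, and there are $O(k^3)$ of them. Passing from cell to cell costs $O(k^{-2})$ on average, and passing between two functions in a cell costs $O(k^{-3})$ on average over the chain. Each kind of step thus contributes $O(k)$, as does the depth of the last carrier.

\smallskip
It remains to prove~\eqref{eq:total}. The first lemma absorbs an error made in the fast phase by a small shift in time.

\begin{lemma}\label{lem:steep}
Let $X,X'$ be profiles of functions in the same cell, and let $g,h\ge0$. Suppose that $X'-X\le g$ on the closed slow phase and $X'-X\le h$ on the fast phase. Then $(h/k,\ g+3h/k)$ is a step from $X$ to $X'$.
\end{lemma}

\begin{proof}
With $\theta=h/k$, we must show $X'(t)\le X(t+\theta)+g+3\theta$. In the slow phase this follows from $\dot X\ge-3$. Let $t$ lie in a fast phase ending at $t_1$. If $t+\theta\le t_1$, then $X(t+\theta)\ge X(t)+h\ge X'(t)$. Otherwise,
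\[
X'(t)\le X'(t_1)\le X(t_1)+g\le X(t+\theta)+3\theta+g .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:price}
In the order~\eqref{eq:order}, the profiles $0,X_1,\dots,X_n,0$ are joined by steps of total price~\eqref{eq:total}.
\end{lemma}

\begin{proof}
We distinguish three kinds of step.

\paragraph{Case (1): within a class}
The two functions have the same $x$ and $u$, and the second has no larger speed. By~\eqref{eq:pulse}, $X_{i+1}\le X_i$, and the price is zero.

\paragraph{Case (2): between classes of one cell}
Consider one slot, and mark the quantities of $F_{i+1}$ by a prime. If the offset does not wrap, the pulse of $F_i$ is over by $u'$. Then $\pi'-\pi\le(x-x')\tau$ for $\tau\le u'$, and $\pi'-\pi\le(x'-x)(1-\tau)$ for $\tau\ge u'$. In both cases $\pi'-\pi\le|x-x'|$. If the offset wraps, we use $\pi'-\pi\le x+x'$. So Lemma~\ref{lem:steep} applies with
\begin{align*}
g_i&=|a_{i+1}-a_i|+2\alpha\,[\text{slow offset wraps}],\\
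h_i&=\tfrac3k\bigl(|b_{i+1}-b_i|+2\beta\,[\text{fast offset wraps}]\bigr),
\end{align*}
where $[\cdot]$ is an indicator.

The slow offset wraps at most $N_2\alpha$ times, and the fast one at most $N_2\beta$ times. In each cell $a_i$ is monotone and varies by at most $\alpha$. In each row $b_i$ is monotone and varies by at most $\beta$, and it jumps by at most $\beta$ between rows of one cell. Summing over the steps of this case,
\begin{align*}
\sum g_i&\le 9/\beta+2N_2\alpha^2,\\
\sum 3h_i/k&\le18\,(N_1\beta+N_2\beta^2)/k^2 .
\end{align*}

\paragraph{Case (3): between cells}
We pass from $X_i$ to $V_i$, then to $V_{i+1}$, then to $X_{i+1}$. By Lemma~\ref{lem:V} the price is at most
\[
6\alpha+k\,|a_{i+1}^\circ-a_i^\circ|+\tfrac9k\,|b_{i+1}^\circ-b_i^\circ| .
\]
The sequence $a_i^\circ$ is monotone in $[0,3]$ and takes at most $3/\alpha$ values. For each of them, $b_i^\circ$ is monotone in $[k,k+2]$. Hence $b_i^\circ$ has total variation at most $12/\alpha$. These steps cost at most $54G+3k+108G$ in total.

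\paragraph{Conclusion}
The steps from $0$ to $X_1$ and from $X_n$ to $0$ cost $O(k)$, since $\|X_i\|\le3k+3\alpha$. Adding the three cases gives~\eqref{eq:total}.
\end{proof}

\section{Lower bound on the delay}\label{sec:lower}

Choose the unit of work so that $\s=2$. Consider a schedule of swing $K$, for speeds in $[1,2]$, with $B<\infty$, $\sum f_i\le nf$ and $\sum w_i\le n\eps$, where $\eps\le\eps_0$. Call $F_i$ \emph{good} if $f_i\le8f$ and $w_i\le8\eps$. At most $n/4$ functions are not good.

The surplus capacity $z_i=m_i\s_i-r$ takes values in the set
\[
A_i=\s_i\mathbb Z-r .
\]
We call a speed \emph{admissible} if it lies in $[1,2]$ and this set avoids $(-\frac14,\frac14)$. The unused capacity is $\iota_i=m_i\s_i-\dot S_i\ge0$.

Write $\av{\cdot}$ for the average over $[0,\T]$. All $o(1)$ terms refer to $\T\to\infty$, and the \emph{density} of a set of times is its share of $[0,\T]$. For a good function,
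\begin{equation}\label{eq:good}
\av{z_i}+o(1)=\av{\iota_i}\le16\eps+o(1).
\end{equation}
Moreover, $m_i$ has total variation at most $(16f+o(1))\T$, because the number of stops exceeds the number of starts by at most $m_i(0)$.

We show that a small backlog forces many functions to have nearly equal capacities, both at a rate below $r$ and at a rate above $r$. We then choose speeds for which this is impossible.

\begin{lemma}\label{lem:pair}
If $F_i$ and $F_j$ are good and $i<j$, then
\[
\bigl\langle|z_i-z_j|^{1/2}\bigr\rangle\le12\sqrt{f\av{S_i-S_j}+\eps}+o(1).
\]
\end{lemma}

\begin{proof}
Put $q=S_i-S_j\ge0$. Divide $[0,\T]$ into at most $(32f+o(1))\T$ intervals on which $z=z_i-z_j$ is constant. On such an interval $[t_0,t_1]$, of length $\ell$, let $I=\int(\iota_i+\iota_j)$. We have $\dot q=z-\iota_i+\iota_j$. Hence $q(t)\ge z(t-t_0)-I$ if $z\ge0$, and $q(t)\ge|z|(t_1-t)-I$ if $z<0$. Integration gives $|z|\ell^2\le2\int q+2I\ell$, so
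\[
\ell\sqrt{|z|}\le\Bigl(2\int_{t_0}^{t_1}q\Bigr)^{1/2}+(2I\ell)^{1/2}.
\]
Sum over the intervals. By~\eqref{eq:good} and the Cauchy--Schwarz inequality, the average is at most $8\sqrt{f\av q}+8\sqrt\eps+o(1)$.
\end{proof}

\begin{lemma}\label{lem:sides}
Let $F_i$ be good with an admissible speed, and let $\Lambda>0$ satisfy $\Lambda\ge\min\{2K,800Bf\}$. For large $\T$, each of the sets
\[
\{t:0<z_i(t)\le\Lambda\},\qquad\{t:-\Lambda\le z_i(t)<0\}
\]
has density at least $1/(16\Lambda)$, and one of them has density at least $1/3$. In particular $Bf\ge1/3200$.
\end{lemma}

\begin{proof}
Drop the index $i$. We claim that
\begin{equation}\label{eq:tail}
\bigl\langle|z|\,[\,|z|>\Lambda\,]\bigr\rangle\le0.04+o(1).
\end{equation}
If $\Lambda\ge2K$, the left side is zero. Otherwise $\Lambda\ge800Bf$. Let $\psi(z)$ be $z$ truncated to $[-\Lambda,\Lambda]$, and put $Y=S-rt+B/2$. Then $|Y|\le B/2$ and $\dot Y=z-\iota$. The total variation of $\psi(z)$ is at most $(32f+o(1))\T$. Integration by parts gives $\av{\psi(z)\dot Y}\le16Bf+o(1)$, and hence
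\[
\av{\psi(z)z}\le16Bf+16\eps\Lambda+o(1)\le0.04\,\Lambda+o(1).
\]
This implies~\eqref{eq:tail}.

Since $|z|\ge\frac14$ and $|\av z|\le0.02+o(1)$, the positive and the negative part of $z$ each have average at least $0.115-o(1)$. By~\eqref{eq:tail}, each of the two sets contributes more than $1/16$ to that average, which gives the first density bound. Also by~\eqref{eq:tail}, the set $\{|z|>\Lambda\}$ has density at most $0.16+o(1)$, which gives the second. Finally, both sets are empty if $\Lambda<\frac14$, so $800Bf\ge\frac14$.
\end{proof}

For an integer $N$ and $1\le\Lambda\le N^{1/4}$, put
\[
L=\lceil3\log_2N\rceil,\qquad\sigma=\tfrac1{11}(N\Lambda^2)^{-1/4}.
\]
Given $N$ speeds, a \emph{ladder} consists of distinct indices $i_0,\dots,i_L$ and points $x_j,y_j\in A_{i_j}$ such that $x_0y_0<0$, $|x_0|,|y_0|\le\Lambda$, and
\begin{equation}\label{eq:ladder}
\begin{aligned}
\sum_{j=1}^L|x_j-x_{j-1}|^{1/2}&\le L\sigma,\\
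\sum_{j=1}^L|y_j-y_{j-1}|^{1/2}&\le L\sigma\Lambda .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:speeds}
There is an absolute $N_0$ such that, if $N\ge N_0$, $1\le\Lambda\le N^{1/4}$ and $r\ge2178N$, some $N$ admissible speeds have no ladder.
\end{lemma}

\begin{proof}
Draw $N$ independent pairs $(s,a)$ uniformly from $[1,\frac32]\times[\frac14,\frac34]$. To each pair assign the speed
\[
s'=\frac{r-a}{\lfloor(r-a)/s\rfloor}\in[s,\ s+3/r].
\]
Then $s'\mathbb Z-r=s'\mathbb Z-a$, so $s'$ is admissible.

\paragraph{Replacing $s'$ by $s$}
Suppose there is a ladder. Since $\sigma\Lambda\le N^{-1/8}$, we have $(L\sigma\Lambda)^2<\frac12$ for $N\ge N_0$. Each of the sequences $(x_j)$ and $(y_j)$ thus has total variation below $\frac12$. They keep their signs and stay within $\Lambda+\frac12$ of zero.

A point $ps'-a$ of the ladder therefore has $|p|\le3\Lambda$. Replace it by $ps-a$. This keeps its sign and does not increase its absolute value. It moves the point by at most $9\Lambda/r\le\sigma^2/2$, because $18\Lambda/\sigma^2=2178\Lambda^2\sqrt N\le r$. We obtain points $x_j\ne y_j$ of the sets $s\mathbb Z-a$, with $|x_0|,|y_0|\le\Lambda$, that satisfy~\eqref{eq:ladder} with $2\sigma$ in place of $\sigma$. We show that the expected number of such configurations is below $1$.

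\paragraph{One set}
For integers $p\ne p'$, the point $(ps-a,p's-a)$ has probability density at most $4/d$, where $d=|p-p'|$. Given a point $(x,y)$, the value of $d$ determines $s=|x-y|/d$, and then $p=\lceil x/s\rceil$ and $p'=\lceil y/s\rceil$. Since $s\in[1,\frac32]$, the possible values of $d$ lie in $[d_0,3d_0/2]$, where $d_0$ is the least of them. Their reciprocals sum to at most $\frac32$. Consequently, the expected number of pairs of distinct points of $s\mathbb Z-a$ in a planar region is at most $6$ times its area.

\paragraph{Counting}
The set $\{u\in\mathbb R^L:\sum|u_j|^{1/2}\le L\lambda\}$ has volume at most
\[
e^{2L}\Bigl(\int_{\mathbb R}e^{-2\sqrt{|u|}/\lambda}\,du\Bigr)^L=(e\lambda)^{2L}.
\]
Sets with distinct indices are independent. The expected number of configurations is therefore at most
\begin{multline*}
(6N)^{L+1}(2\Lambda)^2(2e\sigma)^{2L}(2e\sigma\Lambda)^{2L}\\
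=24N\Lambda^2\Bigl(\frac{96e^4}{11^4}\Bigr)^L\le24N^{3/2}\,2^{-L}<1 .
\end{multline*}
Some outcome thus has no ladder.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
Let $r\ge2178n$. Let $N$ be the largest integer in $[1,n]$ such that
\begin{equation}\label{eq:N}
\eps\Lambda\sqrt N\le\eps_0,\qquad\text{where }\Lambda=\min\{2K,N^{1/4}\}.
\end{equation}
If $N<n$, then~\eqref{eq:N} fails for $N+1\le2N$, so both $\eps(2N)^{3/4}$ and $2\eps K\sqrt{2N}$ exceed $\eps_0$. Whether or not $N=n$, it follows that
\[
\Phi=O\bigl(N^{1/4}+\sqrt N/K\bigr)=O\bigl(\sqrt N/\Lambda\bigr).
\]
If $N<N_0$, then $\Phi=O(1)$. Give all functions the admissible speed $(r-\frac12)/\lfloor r-\frac12\rfloor$ and use the last claim of Lemma~\ref{lem:sides}.

Otherwise take the $N$ speeds of Lemma~\ref{lem:speeds}, and give each to at least $\lfloor n/N\rfloor\ge n/(2N)$ functions. Suppose that some order and schedule had
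\begin{equation}\label{eq:small}
Bf\le\eps_0\sqrt N/\Lambda .
\end{equation}
Either $\Lambda=2K$, or $\Lambda=N^{1/4}\ge800Bf$. Thus $\Lambda$ meets the condition of Lemma~\ref{lem:sides}.

At most $n/4$ functions are not good, so at least $N/2$ of the speeds belong to a good function. Choose one good function for each of these speeds, and list them in the order of the chain. Enlarging $N_0$ if necessary, the list contains at least $N/(4L)$ disjoint runs of $L+1$ consecutive entries. Fix a large $\T$. The average backlogs across the runs sum to at most $B$, so one run $i_0<\dots<i_L$ has $\av{S_{i_0}-S_{i_L}}\le4LB/N$. Put
\[
W(t)=\sum_{j=1}^L|z_{i_j}(t)-z_{i_{j-1}}(t)|^{1/2}.
\]
By~\eqref{eq:N} and~\eqref{eq:small}, both $\eps$ and $Bf/N$ are at most $121\eps_0\sigma^2$. Lemma~\ref{lem:pair} and the concavity of the square root give
\[
\av W\le12L\sqrt{4Bf/N+\eps}+o(1)\le L\sigma/16 .
\]

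Apply Lemma~\ref{lem:sides} to $F_{i_0}$. Its set of density at least $1/3$ contains a time $t$ with $W(t)\le L\sigma$. Its other set contains a time $t'$ with $W(t')\le L\sigma\Lambda$. The points $x_j=z_{i_j}(t)$ and $y_j=z_{i_j}(t')$ form a ladder, a contradiction. Hence~\eqref{eq:small} fails, and $Bf\ge c\,\Phi$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm}(c)]
Let $r\ge2178n$ and $M=\lfloor r-\frac34\rfloor$. Let the speeds alternate between $(r-\frac14)/M$ and $(r-\frac34)/M$. Both are admissible and are at most $1+3/(2M)$. Inside $[-n-1,n+1]$, the sets $A_i$ lie alternately within $\frac18$ of $\mathbb Z-\frac14$ and of $\mathbb Z-\frac34$. Hence $|z_i|\le n$ implies $|z_i-z_{i+1}|\ge\frac14$.

We may assume $800Bf\le n$, and also $n\ge4$ by the last claim of Lemma~\ref{lem:sides}. Suppose $F_i$ and $F_{i+1}$ are both good. Lemma~\ref{lem:sides} with $\Lambda=n$ gives $\av{|z_i-z_{i+1}|^{1/2}}\ge\frac16$. Lemma~\ref{lem:pair} then gives $f\av{q_{i+1}}\ge1/6000$ for large $\T$. There are at least $n/2-1\ge n/4$ such pairs, and their queues sum to at most $B$.
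\end{proof}

\section{Computing cost and buffers}\label{sec:cost}

Theorem~\ref{thm} also determines what a deadline $D^{\max}$ costs. The \emph{overhead} of a schedule is the amount by which $\sum_iJ_i$ exceeds $\sum_i\jmath_ir/\s_i$, the cost of fractional machines. Buffers are not charged in the next statement.

\begin{corollary}
Let $\jmath_i=\jmath$ and $\Delta_i=\Delta>0$ for all $i$, let $r\ge Cn\s$, and put $\gamma=\Delta\s/(rD^{\max})$. In the worst case over speeds at most $\s$, the least overhead subject to $\hat D\le D^{\max}$ is $\Theta(n\jmath\Psi)$, where
\[
\Psi=\begin{cases}
\min\{1,\gamma n\}&\text{imposed order},\\
\min\{1,\gamma n^{1/2},\gamma^{1/2}\}&\text{free order, }K=1,\\
\min\{1,\gamma n^{1/4},\gamma^{3/4}\}&\text{free order, }K=\infty .
\end{cases}
\]
\end{corollary}

\begin{proof}
Read $\Phi=n$ for an imposed order. Keeping $\m_i+1$ machines on gives zero delay and overhead at most $n\jmath$. By~\eqref{eq:cost} and the upper bounds of Theorem~\ref{thm}, the deadline can also be met with overhead $n\jmath(\eps+C\gamma\Phi)$. Take $\eps=0$ or, when $\gamma\le1$, $\eps=\gamma^{1/2}$ for $K=1$ and $\eps=\gamma^{3/4}$ for $K=\infty$.

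Conversely, use the speeds of the lower bounds with $\eps=\eps_0\Psi$. They do not depend on $f$. A schedule that meets the deadline has either $\sum w_i>n\eps$ or $\Delta\sum f_i\ge cn\gamma\Phi$. In all three cases $\gamma\Phi\ge\Psi$.
\end{proof}

If the queues share one memory, it need hold only $B$ requests. In~\cite{MEB} each function reserves its own buffer. The bursts do not increase the order of magnitude of these reservations.

\begin{corollary}
For $\eps=0$ and $K=\infty$, the schedule of Theorem~\ref{thm}(a) can be chosen with $\sum_i\sup_tq_i(t)=O(\s\sqrt n/f)$.
\end{corollary}

\begin{proof}
In the normalization of Section~\ref{sec:design}, the exact variant has $k,G=O(n^{1/4})$ and $1/\alpha=\Theta(\sqrt n)$. We sum~\eqref{eq:queue}. Since a fast phase lasts at most $3$ time units,
\[
\|V_{i+1}-V_i\|\le k|a_{i+1}^\circ-a_i^\circ|+3|b_{i+1}^\circ-b_i^\circ| .
\]
Hence $\sum\|X_i-X_{i-1}\|=O(n\alpha+k+1/\alpha)=O(\sqrt n)$. The prices are nonnegative and sum to $O(n^{1/4})$. In Case~(2) of Lemma~\ref{lem:price}, each shift is at most the price. In Case~(3), $|\partial_av|\le1$ and $|\partial_bv|\le3/k$, so the shifts sum to $O(G)$. As $\|\dot X_i\|\le k+4$, the total is $O(\sqrt n)$.
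\end{proof}

Since $\sum_i\sup_t q_i\ge B$, Theorem~\ref{thm}(b) shows that waste-free schedules of swing $1$ need buffers of this order in the worst case.

\section{Summary}

We have determined, up to constant factors, the worst-case delay of a service chain with a constant and sufficiently large input rate, under budgets for machine starts and for a small amount of waste. Without waste, the delay is linear in $n$ for an imposed order. Sorting reduces it to $\sqrt n$. Sorting combined with bursts and staggered pulses reduces it to $n^{1/4}$, and no order or schedule does better on all chains. The results are asymptotic, and we have not tried to make the constants practical.

Three questions remain. The lower bounds use $r\ge Cn\s$, and the growth for smaller input rates is not determined. We have considered free and imposed orders, but not partial precedence constraints. Finally, we do not know the optimal growth of the separately reserved buffers when several machines may be switched.

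\end{document}
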